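# WHEN IS THE CONVERGENCE BALL OF NEWTON'S METHOD A BASIN OF ATTRACTION?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method in real Banach spaces for operators that obey a radial majorant and a center majorant at a solution. We determine the largest ball of convergence guaranteed by the pair, and ask whether this ball is the entire basin of attraction of some operator in the class. For uniformly convex spaces with Fréchet differentiable norm and a convex radial majorant, we give a necessary and sufficient condition. Among these spaces, only Hilbert spaces give a positive answer for all pairs of majorants, convex or not. If the condition fails in $\ell_p^2$, $1<p<\infty$, then on $\ell_p^n$ with $n$ large the optimal radius can be enlarged by a factor independent of $n$ and of the operator, at the cost of an exponentially small fraction of the starting points. For Lipschitz-type majorants with constants $L_0<L$, this happens for every finite $p\ge 33$.

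2020 *Mathematics Subject Classification*: 65J15, 65H10, 46B20.

*Key words and phrases*: Newton's method, ball convergence, center majorant, basin of attraction, uniform convexity, concentration of measure.

**1. Introduction.** Let $X$ and $Y$ be real Banach spaces, and let $U(x,r)$ denote an open ball. Suppose that $F:U(x^\star,R)\to Y$ is continuously Fréchet differentiable, that $F(x^\star)=0$, and that $F'(x^\star)$ is invertible. Newton's method is the iteration

$$x_{j+1}=N_F(x_j),\qquad N_F(x)=x-F'(x)^{-1}F(x). \tag{1.1}$$

The *basin* $\mathcal B(F)$ is the set of $x_0$ for which (1.1) is well defined and converges to $x^\star$. A ball convergence theorem exhibits a ball contained in the basins of all operators of a given class.

Under a Lipschitz condition with constant $L$, the optimal radius $2/(3L)$ is due to Rheinboldt [11] and to Traub and Woźniakowski [13]. Wang [14] and Ferreira [7], [8] found the optimal radius for a single majorant. Argyros and Ren [3] use two majorants $f,f_0$ (see also [1], [2]). In terms of $\omega=f'-f'(0)$ and $\omega_0=f_0'-f_0'(0)$, their conditions are, for $t=\|x-x^\star\|$ and $\theta\in[0,1]$:

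- (H1) $\|F'(x^\star)^{-1}(F'(x)-F'(x^\star+\theta(x-x^\star)))\|\le\omega(t)-\omega(\theta t)$;
- (H2) $\|F'(x^\star)^{-1}(F'(x)-F'(x^\star))\|\le\omega_0(t)$.

For $\omega(t)=Lt$ and $\omega_0(t)=L_0t$ they obtain the radius $2/(2L_0+L)$.

The optimality proofs in this literature produce an operator and a cycle on the boundary of the ball. Such an example leaves open the possibility that every operator of the class converges from most points of a larger ball, with exceptional points that depend on the operator. We therefore ask:

*Is there one operator satisfying* (H1) *and* (H2) *whose basin is exactly the optimal ball? If not, how much more can be guaranteed?*

For a single convex majorant, such an operator exists in every space with Fréchet differentiable norm. For two majorants, the answer depends on the geometry of $X$. Under the standing assumptions (A1)–(A3) of Section 2 we obtain:

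(a) the optimal radius $\rho$ in every real Banach space; in the Lipschitz case, $\rho=2(L+L_0)/(L_0(5L+L_0))$ (Theorem 2.1 and Example 3.1);

(b) a criterion for the optimal ball to be a basin, for convex $\omega$ and uniformly convex spaces with Fréchet differentiable norm, together with a characterization of Hilbert spaces within that class (Theorems 2.2 and 2.4);

(c) when the criterion fails in $\ell_p^2$, convergence in $\ell_p^n$ from all but a fraction $e^{-\gamma n}$ of the ball of radius $\rho+\varepsilon$, for large $n$ and with $\varepsilon,\gamma>0$ independent of $n$ and $F$ (Theorem 2.3).

Result (a) is elementary, and its extremal example adapts the odd scalar functions of [7], [8], [14]. Results (b) and (c) are the main ones, and we know of no earlier treatment of the question they answer. Sizes of basins have been studied in the different setting of complex polynomials (see, e.g., [5]).

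Several tools come from Banach space geometry. Radial maps were used to characterize Hilbert spaces by de Figueiredo and Karlovitz [6]. The norms in Lemma 2.9 are relatives of those computed by Franchetti [9]. The proof of (c) uses the random model of the $\ell_p$ sphere from [12], and the Brunn–Minkowski proof [4] of the Gromov–Milman concentration theorem [10].

**2. Balls and basins of Newton's method.** Replacing $F$ by $x\mapsto F'(x^\star)^{-1}F(x^\star+x)$, we assume that $Y=X$, $x^\star=0$ and $F'(0)=I$. Let $\mathcal F(X)$ be the class of all such operators on $U(0,R)$ that satisfy (H1) and (H2). We always write $G(x)=F(x)-x$.

The functions $\omega_0,\omega$ are continuous on $[0,R)$ and vanish at $0$. Put

$$m(t,\theta)=\min\{\omega(t)-\omega(\theta t),\ \omega_0(t)+\omega_0(\theta t)\},\qquad k(t)=\int_0^1m(t,\theta)\,d\theta .$$

We assume throughout that the pair $(\omega_0,\omega)$ is *admissible*, meaning:

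- (A1) $t\mapsto\omega(t)-\omega(\theta t)$ is nondecreasing for each $\theta\in[0,1]$;
- (A2) $\omega_0$ and $\omega-\omega_0$ are nondecreasing;
- (A3) the equation $\omega_0(t)+k(t)=1$ has a root in $(0,R)$; its least root is denoted by $\rho$.

Condition (A1) and the monotonicity of $\omega_0$ form hypothesis (H4) of [3]. The rest of (A2) is a normalization. It is achieved by replacing $\omega_0(t)$ with $\min_{s\le t}\{\omega_0(s)+\omega(t)-\omega(s)\}$, which does not change $\mathcal F(X)$.

Let $q=\omega_0(\rho)$. Since $k\le2\omega_0$, we have $q>0$. Since $m(\rho,0)=q$, we have $k(\rho)>0$, and hence $q<1$.

**Theorem 2.1.** *For every real Banach space $X\neq\{0\}$,*

$$\bigcap_{F\in\mathcal F(X)}\mathcal B(F)=U(0,\rho).$$

We say that *the ball is a basin* if $\mathcal B(F)=U(0,\rho)$ for some $F\in\mathcal F(X)$. Define

$$g(t)=\begin{cases}\min\{\omega(\rho)-\omega(t)-q,\ \omega_0(t)\},&0\le t\le\rho,\\ -q,&\rho\le t<R,\end{cases}\qquad h(t)=\int_0^tg(s)\,ds,\qquad \kappa(t)=\frac{h(t)}t,$$

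with $\kappa(0)=0$. Note that

$$g(\theta\rho)=m(\rho,\theta)-q\qquad(0\le\theta\le1). \tag{2.1}$$

Call $X$ *regular* if it is uniformly convex, has dimension at least two, and its norm is Fréchet differentiable away from $0$. For a unit vector $u$ in such a space, let $u^*$ be its norming functional, and let $P_ux=u^*(x)u$. Define a norm on $\mathbb R^2$ and a constant by

$$|(a,b)|_X=\sup_{\|u\|=1}\|aP_u+b(I-P_u)\|,\qquad c(X)=\max\{c\ge0:\ |(1,-c)|_X\le1\}.$$

Thus $c(X)\in[0,1]$ is the largest $c$ such that $\|u-cv\|\le\|u+v\|$ whenever $\|u\|=1$ and $u^*(v)=0$.

Our criterion is the following condition, required for all $0\le s\le t\le\rho$:

$$|(g(t),\kappa(t))|_X\le\omega_0(t),\qquad |(g(t)-g(s),\kappa(t)-\kappa(s))|_X\le\omega(t)-\omega(s). \tag{R}$$

**Theorem 2.2.** *Let $X$ be regular.*

(a) *If $\omega$ is convex and* (R) *holds, then the ball is a basin.*

(b) *If* (R) *fails, then there are unit vectors $u,u'$ and $\varepsilon>0$ such that, for every $F\in\mathcal F(X)$, the basin $\mathcal B(F)$ contains $U(\rho u,\varepsilon)$ or $U(\rho u',\varepsilon)$. In particular, the ball is not a basin.*

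**Theorem 2.3.** *Let $1<p<\infty$. Condition* (R) *is the same for all the spaces $\ell_p^n$, $n\ge2$. If it fails, then there are $\varepsilon,\gamma>0$ and $n_0$, depending only on $p,\omega_0,\omega$, such that for all $n\ge n_0$ and all $F\in\mathcal F(\ell_p^n)$,*

$$\frac{\operatorname{vol}\,(U(0,\rho+\varepsilon)\setminus\mathcal B(F))}{\operatorname{vol}\,U(0,\rho+\varepsilon)}\le e^{-\gamma n}. \tag{2.2}$$

For convex $\omega$ this is a zero–one law. If (R) holds, Theorem 2.2(a) gives operators for which the ratio in (2.2) equals $1-(1+\varepsilon/\rho)^{-n}$, for every $\varepsilon\in(0,R-\rho)$.

**Theorem 2.4.** *Let $X$ be regular. The ball is a basin*

(i) *for all admissible pairs $(L_0t^\alpha,Lt^\alpha)$ with a given $\alpha>0$ if and only if $c(X)\ge1/(1+\alpha)$;*

(ii) *for all admissible pairs of convex functions if and only if $c(X)\ge1/2$;*

(iii) *for all admissible pairs if and only if $X$ is a Hilbert space.*

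The proofs rest on five lemmas. The first two describe the extremal operators.

**Lemma 2.5.** *The function $g$ is continuous, and for $0\le s\le t<R$,*

$$|g(t)|\le\min\{\omega_0(t),q\},\qquad|g(t)-g(s)|\le\omega(t)-\omega(s). \tag{2.3}$$

*For $t\ge\rho$,*

$$h(t)=\rho k(\rho)-qt,\qquad\frac{tg(t)-h(t)}{1+g(t)}=-\rho. \tag{2.4}$$

*Proof.* By (A2), $\omega(\rho)-\omega(t)-q\ge-\omega_0(t)$ for $t\le\rho$. This gives the first inequality in (2.3). The two functions whose minimum defines $g$ satisfy the second inequality, and hence so does $g$. Integrating (2.1) gives $h(\rho)=\rho(k(\rho)-q)$. Now (2.4) follows from $k(\rho)=1-q$. ∎

*Proof of Theorem 2.1.* Let $F\in\mathcal F(X)$ and $x=tu$, where $\|u\|=1$ and $\omega_0(t)<1$. Put $A_\theta=G'(\theta x)$ and $A=A_1$. Then $\|A\|\le\omega_0(t)$, so $I+A$ is invertible, and

$$(I+A)N_F(x)=Ax-G(x)=t\int_0^1(A-A_\theta)u\,d\theta. \tag{2.5}$$

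Conditions (H1) and (H2) give $\|A-A_\theta\|\le m(t,\theta)$. Hence

$$\|N_F(x)\|\le\frac{k(t)}{1-\omega_0(t)}\,t.$$

On $[0,\rho)$ the quotient is nondecreasing and less than $1$. Therefore $U(0,\rho)\subseteq\mathcal B(F)$.

Conversely, fix a unit vector $u$ and a norming functional $u^*$. Extend $h$ to an odd function, and let $F(x)=x+h(u^*(x))u$. By (2.3) and (A1), $F\in\mathcal F(X)$. By (2.4), $N_F(\pm tu)=\mp\rho u$ for $t\ge\rho$. Thus $tu\notin\mathcal B(F)$. ∎

**Lemma 2.6.** *Let $X$ be regular. If the inequalities in* (R) *hold for all $0\le s\le t<R$, then*

$$F_{\rm rad}(x)=x+\kappa(\|x\|)x$$

*belongs to $\mathcal F(X)$, and $\mathcal B(F_{\rm rad})=U(0,\rho)$.*

*Proof.* A Fréchet differentiable norm is continuously differentiable away from $0$. Since $t\kappa'=g-\kappa$,

$$F_{\rm rad}'(tu)=I+g(t)P_u+\kappa(t)(I-P_u)\qquad(\|u\|=1).$$

This tends to $I$ as $t\to0$, so $F_{\rm rad}$ is of class $C^1$. The assumed inequalities are precisely (H2) and (H1).

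The derivative is invertible because $|g|,|\kappa|\le q<1$. By (2.4), $N_{F_{\rm rad}}(tu)=-\rho u$ for all unit vectors $u$ and all $t\ge\rho$. Theorem 2.1 completes the proof. ∎

The next lemma says that an operator which fails just outside the ball must be close to $F_{\rm rad}$ along the corresponding ray. For $F\in\mathcal F(X)$ and a unit vector $u$, put

$$\Delta_F(u)=\max_{0\le t\le\rho}\|G(tu)-h(t)u\|.$$

By (H2) and (2.3),

$$|\Delta_F(u)-\Delta_F(u')|\le2\rho\|u-u'\|. \tag{2.6}$$

**Lemma 2.7.** *Let $X$ be uniformly convex and $\eta>0$. There is $\varepsilon>0$, with $\rho+\varepsilon<R$ and $\omega_0(\rho+\varepsilon)<1$, such that for all $F\in\mathcal F(X)$,*

$$\rho\le\|x\|\le\rho+\varepsilon\ \text{ and }\ \|N_F(x)\|\ge\rho\quad\Longrightarrow\quad\Delta_F(x/\|x\|)\le\eta.$$

*The same $\varepsilon$ works for all spaces whose moduli of convexity have a common positive lower bound.*

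*Proof.* Consider a sequence of such spaces, operators $F$, and points $x=tu$, with $N_F(x)=sw$. Here $u,w$ are unit vectors, $t\ge\rho$, $t\to\rho$ and $s\ge\rho$. We suppress the index of the sequence. It suffices to show that $\Delta_F(u)\to0$.

Let $w^*$ be a norming functional of $w$. Uniform convexity gives the following fact for each fixed $\lambda\ge0$:

$$\|z\|\le\lambda+o(1)\ \text{ and }\ w^*(z)\to\lambda\quad\Longrightarrow\quad\|z-\lambda w\|\to0. \tag{2.7}$$

Applying $w^*/s$ to (2.5), we get

$$1=-w^*(Aw)+\frac ts\int_0^1w^*((A-A_\theta)u)\,d\theta\le\omega_0(t)+\frac tsk(t)\le\omega_0(t)+\frac t\rho k(t).$$

The right side tends to $1$, and $k(\rho)>0$. Hence $s\to\rho$ and $-w^*(Aw)\to q$. Moreover, the integrals over $[0,1]$ of the nonnegative functions

$$\theta\mapsto m(t,\theta)-w^*((A-A_\theta)u)$$

tend to zero. These functions are equicontinuous by (H1), so they tend to zero at every $\theta\in[0,1]$. By (2.7),

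$$Aw=-qw+o(1),\qquad(A-A_\theta)u=m(\rho,\theta)w+o(1)\quad(0\le\theta\le1). \tag{2.8}$$

Since $A_0=0$ and $m(\rho,0)=q$, the case $\theta=0$ gives $Au=qw+o(1)$. Therefore $A(u-w)=2qw+o(1)$. As $\|A\|\le q+o(1)$ and $q>0$, it follows that $\|u-w\|\to2$. Uniform convexity then gives $w=-u+o(1)$.

Now (2.8) and (2.1) yield $A_\theta u=g(\theta\rho)u+o(1)$ for every $\theta$. By dominated convergence,

$$\max_{0\le\tau\le1}\Big\|G(\tau tu)-\frac t\rho h(\tau\rho)u\Big\|\le t\int_0^1\|A_\theta u-g(\theta\rho)u\|\,d\theta\to0.$$

Since $t\to\rho$ and the maps $G$ are uniformly Lipschitz on $\overline U(0,t)$, we conclude that $\Delta_F(u)\to0$. ∎

We now put a failure of (R) into a form that covers both of its inequalities.

- If the first inequality fails, set $TG=G$ and $\Omega=\omega_0$.
- Otherwise the second fails with $s=\theta t$ for some $\theta\in(0,1)$, since its case $s=0$ follows from the first. Set $TG(x)=G(x)-\theta^{-1}G(\theta x)$ and $\Omega(t)=\omega(t)-\omega(\theta t)$.

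In both cases $\Omega$ is continuous and nondecreasing, and

$$\|(TG)'(x)\|\le\Omega(\|x\|)\qquad(F\in\mathcal F(X)). \tag{2.9}$$

Let $\tilde h=Th$ be the same operation applied to the scalar function $h$. By continuity, the failure occurs at some $t\in(0,\rho)$. For this $t$,

$$|(a,b)|_X>\Omega(t),\qquad\text{where } a=\tilde h'(t),\ \ b=\tilde h(t)/t. \tag{2.10}$$

**Lemma 2.8.** *Fix $T,t,a,b$ as above, and let $\mu,M>0$. For every sufficiently small $\delta>0$ there is $\eta>0$ with the following property. Let $u,u'$ be unit vectors in any Banach space $X$, and suppose that $v=(u'-u)/\delta$ satisfies*

$$\|v\|\le M,\qquad\|au+bv\|\ge\Omega(t)\|u+v\|+\mu. \tag{2.11}$$

*Then $\max\{\Delta_F(u),\Delta_F(u')\}>\eta$ for all $F\in\mathcal F(X)$.*

*Proof.* Let $t'=(1+\delta)t\le\rho$. As $\delta\to0$, uniformly in $X,u,u'$,

$$t'u'-tu=\delta t\,(u+v+o(1)),\qquad\tilde h(t')u'-\tilde h(t)u=\delta t\,(au+bv+o(1)).$$

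By (2.9),

$$\|TG(t'u')-TG(tu)\|\le\Omega(t')\|t'u'-tu\|=\delta t\,(\Omega(t)\|u+v\|+o(1)).$$

For small $\delta$, (2.11) therefore implies

$$\|TG(tu)-\tilde h(t)u\|+\|TG(t'u')-\tilde h(t')u'\|\ge\delta t\mu/2.$$

The left side is at most $C(\Delta_F(u)+\Delta_F(u'))$, where $C=1$ in the first case and $C=1+1/\theta$ in the second. Take $\eta=\delta t\mu/(5C)$. ∎

*Proof of Theorem 2.2.* (a) By Lemma 2.6, it suffices to extend (R) beyond $\rho$. For $t\ge\rho$, (2.4) gives

$$(g(t),\kappa(t))=\frac\rho t\,(g(\rho),\kappa(\rho))+\Big(1-\frac\rho t\Big)(-q,-q).$$

So this vector has norm at most $q\le\omega_0(t)$.

Let $\omega'_-$ denote the left derivative. Convexity gives

$$k(\rho)\le\int_0^1(\omega(\rho)-\omega(\theta\rho))\,d\theta\le\tfrac12\rho\,\omega'_-(\rho).$$

Also $|(0,1)|_X\le2$. Hence, for $\rho\le s\le t$,

$$|(0,\kappa(t)-\kappa(s))|_X\le\frac{2\rho k(\rho)(t-s)}{st}\le\omega'_-(\rho)(t-s)\le\omega(t)-\omega(s).$$

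The case $s<\rho<t$ follows by the triangle inequality.

(b) By (2.10), there are a unit vector $u$ and a vector $z$ such that

$$\|aP_uz+b(I-P_u)z\|>\Omega(t)\|z\|.$$

After a small perturbation and a rescaling, $z=u+v_0$ with $u^*(v_0)=0$. Put $u'=(u+\delta v_0)/\|u+\delta v_0\|$. Since $\|u+\delta v_0\|=1+o(\delta)$, we have $(u'-u)/\delta\to v_0$. Thus (2.11) holds for suitable $\mu,M$ and all small $\delta$. Fix such a $\delta$, and take $\eta$ from Lemma 2.8.

For any $F\in\mathcal F(X)$, one of the vectors $u,u'$, say $u''$, satisfies $\Delta_F(u'')>\eta$. By (2.6), $\Delta_F(x/\|x\|)>\eta/2$ for all $x$ in a ball about $\rho u''$ whose radius does not depend on $F$. Shrink this radius according to Lemma 2.7, applied with $\eta/2$. Then each such $x$ satisfies $\|x\|<\rho$ or $\|N_F(x)\|<\rho$. By Theorem 2.1, $x\in\mathcal B(F)$. ∎

**Lemma 2.9.** *For $1<p<\infty$ and $n\ge2$,*

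$$|(a,b)|_{\ell_p^n}^p=\sup_Z\frac{\mathbb E|a+bZ|^p}{\mathbb E|1+Z|^p}, \tag{2.12}$$

*where $Z$ ranges over the random variables of mean zero that take exactly two values.*

*Proof.* By continuity, it suffices to consider unit vectors $u$ with nonzero coordinates, and to test the operator on vectors $u+v$ with $u^*(v)=0$. Let $Z$ equal $v_i/u_i$ with probability $|u_i|^p$. Then

$$\mathbb EZ=u^*(v)=0,\qquad\|au+bv\|^p=\mathbb E|a+bZ|^p,\qquad\|u+v\|^p=\mathbb E|1+Z|^p.$$

A finitely supported law of mean zero is a mixture of two-point laws of mean zero and the point mass at $0$. The latter is a limit of such two-point laws. This proves the inequality $\le$ in (2.12). Conversely, every two-point law of mean zero arises in this way in $\ell_p^2\subseteq\ell_p^n$. ∎

*Proof of Theorem 2.3.* The first assertion follows from Lemma 2.9. Suppose that (R) fails. By (2.10) and (2.12), there are $\mu>0$ and a random variable $Z$ of mean zero, with values $z_-<0<z_+$, such that

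$$(\mathbb E|a+bZ|^p)^{1/p}>\Omega(t)(\mathbb E|1+Z|^p)^{1/p}+\mu. \tag{2.13}$$

Put $\tau=z_+-z_-$, $\beta=\mathbb P(Z=z_+)=-z_-/\tau$, and $M=1+\tau$. We shall construct two uniformly distributed directions that satisfy (2.11) with probability at least $1/2$.

*Step 1: a coupling in one coordinate.* Let $\xi$ have density proportional to $e^{-|s|^p}$, and put $W=\log|\xi|$. The density of $W$ is continuous and positive.

Fix $K>0$. For $\delta$ such that $2K/(\delta\tau)$ is an integer, divide $[-K,K]$ into intervals $J$ of length $\delta\tau$. Let $\Phi_J:J\to[0,1]$ be the distribution function of $W$ conditioned on $W\in J$. Define

$$W'=\Phi_J^{-1}\big((\Phi_J(W)-\beta)\bmod1\big)\quad\text{if }W\in J,$$

and $W'=W$ if $|W|>K$. Rotations modulo $1$ preserve the uniform law. Hence $\xi'=(\operatorname{sgn}\xi)e^{W'}$ has the same law as $\xi$.

As $\delta\to0$, the derivative of $\Phi_J^{-1}$ is $\delta\tau(1+o(1))$, uniformly in $J$. Since $(1-\beta)\tau=z_+$ and $-\beta\tau=z_-$, we obtain, uniformly on $\{|W|\le K\}$,

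$$(\xi'-\xi)/\delta=\xi\,(Z_\delta+o(1)).$$

Here $Z_\delta=z_+$ if $\Phi_J(W)<\beta$, and $Z_\delta=z_-$ otherwise. Conditionally on each $J$, the variable $Z_\delta$ has the law of $Z$, and $|\xi|$ is constant up to a factor $1+o(1)$. Thus, for fixed real $a',b'$,

$$S_\delta(a',b')^p:=\frac{\mathbb E|a'\xi+b'(\xi'-\xi)/\delta|^p}{\mathbb E|\xi|^p}\ \longrightarrow\ \lambda_K\,\mathbb E|a'+b'Z|^p+(1-\lambda_K)|a'|^p,$$

where $\lambda_K=\mathbb E[|\xi|^p;\,|W|\le K]/\mathbb E|\xi|^p$ tends to $1$ as $K\to\infty$.

By (2.13), we can choose $K$ large and then $\delta$ small so that Lemma 2.8 applies and

$$S_\delta(0,1)<M,\qquad S_\delta(a,b)>\Omega(t)S_\delta(1,1)+\mu. \tag{2.14}$$

Fix this $\delta$ and the corresponding $\eta$. Neither depends on $n$.

*Step 2: at least a quarter of all directions are far from extremal.* Take $n$ independent copies $(\xi_i,\xi_i')$ of $(\xi,\xi')$. Let $u$ and $u'$ be the normalizations in $\ell_p^n$ of the vectors $(\xi_i)$ and $(\xi_i')$. The density of each vector depends only on its norm. So each of $u,u'$ is distributed as the direction of a uniform random point of a ball centered at $0$.

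Let $v=(u'-u)/\delta$. By the law of large numbers, $\|a'u+b'v\|\to S_\delta(a',b')$ in probability as $n\to\infty$. By (2.14), for all large $n$ the inequalities (2.11) hold with probability at least $1/2$. Since $u$ and $u'$ have the same law, Lemma 2.8 gives

$$\mathbb P(\Delta_F(u)>\eta)\ge1/4\qquad\text{for every }F\in\mathcal F(\ell_p^n). \tag{2.15}$$

*Step 3: concentration.* The spaces $\ell_p^n$ are subspaces of the uniformly convex space $\ell_p$. Hence Lemma 2.7, applied with $\eta/2$, gives an $\varepsilon$ independent of $n$. Let $r=\rho+\varepsilon$, and let $\nu$ be normalized volume on $U(0,r)$. Given $F$, consider the following subsets of this ball:

$$E=\{x:\ \|x\|\ge\rho,\ \|N_F(x)\|\ge\rho\},\qquad E'=\{z\ne0:\ \Delta_F(z/\|z\|)>\eta\}.$$

By Theorem 2.1, $E$ contains $U(0,r)\setminus\mathcal B(F)$. By (2.15), $\nu(E')\ge1/4$.

For $x\in E$ and $z\in E'$, Lemma 2.7 and (2.6) give

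$$\frac\eta2\le2\rho\,\Big\|\frac x{\|x\|}-\frac z{\|z\|}\Big\|\le\frac{4\rho\|x-z\|}{\|x\|}\le4\|x-z\|.$$

By uniform convexity, there is $d\in(0,1)$, independent of $n$ and $F$, such that $(E+E')/2\subseteq\overline U(0,(1-d)r)$. The Brunn–Minkowski inequality yields

$$\sqrt{\nu(E)\nu(E')}\le\nu((E+E')/2)\le(1-d)^n.$$

Thus $\nu(E)\le4(1-d)^{2n}$. This implies (2.2) with $\gamma=d$ for large $n$. ∎

For the last proof and for Section 3, note that $|(1,1)|_X=1$. With $c=c(X)$, convexity shows that

$$\text{the unit ball of }|\cdot|_X\text{ contains the parallelogram with vertices }\pm(1,1),\ \pm(1,-c). \tag{2.16}$$

In particular, it contains $[-1,1]\times[-c,c]$.

*Proof of Theorem 2.4.* Since $\kappa(t)=\int_0^1g(\theta t)\,d\theta$, (2.3) gives, for $0\le s\le t<R$,

$$|\kappa(t)|\le\int_0^1\omega_0(\theta t)\,d\theta,\qquad|\kappa(t)-\kappa(s)|\le\int_0^1(\omega(\theta t)-\omega(\theta s))\,d\theta.$$

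The right sides are at most $\lambda\omega_0(t)$ and $\lambda(\omega(t)-\omega(s))$, respectively. Here we may take $\lambda=1/(1+\alpha)$ in case (i), $\lambda=1/2$ in case (ii), and $\lambda=1$ in case (iii), the last by (A1) and (A2).

If $c(X)\ge\lambda$, then (2.3), (2.16) and Lemma 2.6 show that the ball is a basin. A Hilbert space has $c(X)=1$. This proves sufficiency in all three cases.

For necessity, take the pair $(L_0t^\alpha,Lt^\alpha)$. If the ball is a basin, then (R) holds by Theorem 2.2(b). Its first inequality at $t=\rho$ implies

$$c(X)\ge\frac{\kappa(\rho)}q=\int_0^1\min\Big\{\frac L{L_0}(1-\theta^\alpha),\,1+\theta^\alpha\Big\}\,d\theta-1.$$

Letting $L/L_0\to\infty$ gives $c(X)\ge1/(1+\alpha)$. This proves (i), and (ii) follows with $\alpha=1$.

In case (iii), letting $\alpha\to0$ gives $c(X)=1$. Then each involution $2P_u-I$ is an isometry, and it preserves every plane containing $u$. Fix a plane in $X$. Its linear isometries form a compact group, so they preserve an inner product. For each unit vector $u$ in the plane, $2P_u-I$ acts as an orthogonal reflection. Hence the tangent line to the unit circle at $u$ is perpendicular to $u$, and the unit circle is Euclidean. Thus the parallelogram law holds in $X$. ∎

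**Remark 2.10.** The estimates of [3] correspond to using only the first term in the minimum that defines $m$. The resulting radius equals $\rho$ if and only if $\omega_0=\omega$ on $[0,\rho]$, as one sees by taking $\theta=0$ and using (A2).

In that case $g=-\omega$ on $[0,\rho]$. By (A1), the increments of $\kappa$ have the same sign as those of $g$ and are no larger in size. Since $|(1,b)|_X\le1$ for $0\le b\le1$, condition (R) holds. Theorem 2.2(a) does not use uniform convexity, so for a single convex majorant the ball is a basin whenever the norm is Fréchet differentiable.

**3. Applications**

**Example 3.1.** Let $\omega_0(t)=L_0t$ and $\omega(t)=Lt$, with $0<L_0\le L$, and put $\beta=L_0/(L+L_0)$. Then $k(t)=L_0t(\tfrac32-2\beta)$. Provided $R>\rho$, the optimal radius is

$$\rho=\frac{2(L+L_0)}{L_0(5L+L_0)}. \tag{3.1}$$

It exceeds $2/(2L_0+L)$ whenever $L_0<L$, because

$$(L+L_0)(2L_0+L)-L_0(5L+L_0)=(L-L_0)^2.$$

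As $L\to\infty$, it tends to $2/(5L_0)$, the familiar radius that (H2) gives on its own.

We claim that *for regular $X$ and $L_0<L$, the ball is a basin if and only if*

$$c(X)\ge\max\Big\{\frac{L_0}{2L},\ \frac{L-3L_0}{2(L+L_0)}\Big\}. \tag{3.2}$$

By Theorem 2.2, we must show that (3.2) is equivalent to (R). Write $c=c(X)$ and $\sigma=(1-2\beta)\rho$. On $[0,\sigma]$ we have $(g,\kappa)=L_0t\,(1,\tfrac12)$, and both inequalities of (R) hold there. On $[\sigma,\rho]$,

$$g(t)=L_0t-(L+L_0)(t-\sigma),\qquad\kappa(t)=\frac{L_0t}2-\frac{(L+L_0)(t-\sigma)^2}{2t}.$$

On this interval $g'=-L$, while $\kappa'$ decreases from $L_0/2$ and stays above $-L/2$. The second inequality of (R) says that $|(g',\kappa')|_X\le L$. It therefore holds exactly when $c\ge L_0/(2L)$.

For the first inequality, put $\lambda=(t-\sigma)/(2\beta t)$, which runs through $[0,1]$. Then

$$\frac{(g(t),\kappa(t))}{L_0t}=\Big(1-2\lambda,\ \frac12-2\beta\lambda^2\Big).$$

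At $\lambda=1$ the inequality requires $c\ge\frac12-2\beta$, which is the second condition in (3.2).

Conversely, assume this condition. The section of the parallelogram (2.16) at abscissa $1-2\lambda$ is the interval

$$[-(1-\lambda)c-\lambda,\ \ 1-\lambda+\lambda c].$$

The ordinate $\frac12-2\beta\lambda^2$ is at least $-\lambda$. If $\beta\ge1/4$, it is at most $(1-\lambda^2)/2\le1-\lambda$. If $\beta\le1/4$, it equals

$$(1-\lambda)(\tfrac12+2\beta\lambda)+\lambda(\tfrac12-2\beta)\le1-\lambda+\lambda c.$$

So the point lies in the parallelogram, and the claim follows.

The least value of the right side of (3.2) is $(\sqrt5-2)/2=0.1180\ldots$, attained at $L/L_0=2+\sqrt5$.

**Example 3.2.** Let $X=\ell_p^n$, with $1<p<\infty$ and $n\ge2$, and put $\psi(s)=|1+s|^p-1-ps$. Then $c(X)$ equals

$$c_p=\max\{c\in[0,1]:\ \psi(-cs)\le\psi(s)\text{ for all }s\in\mathbb R\}. \tag{3.3}$$

Indeed, by Lemma 2.9, $c\le c(X)$ means that $\mathbb E\psi(-cZ)\le\mathbb E\psi(Z)$ for all two-valued $Z$ of mean zero. The pointwise inequality implies this. For the converse, let $Z$ equal $s$ with probability $\beta$ and $-s\beta/(1-\beta)$ otherwise, divide by $\beta$, and let $\beta\to0$.

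For $p=4$,

$$\psi(s)-\psi(-cs)=s^2\big[6(1-c^2)+4(1+c^3)s+(1-c^4)s^2\big].$$

The discriminant condition reduces to $c+1/c\ge1+\sqrt3$. Hence

$$c_4=\tfrac12\Big(1+\sqrt3-\sqrt{2\sqrt3}\Big)=0.4354\ldots$$

By (3.2) and Remark 2.10, the ball in $\ell_4^n$ is a basin exactly when $L=L_0$ or

$$1.148\ldots=\frac1{2c_4}\le\frac L{L_0}\le\frac{3+2c_4}{1-2c_4}=29.96\ldots$$

For every other ratio $L/L_0>1$, the enlargement (2.2) holds.

For general $p$, taking $s=-1$ in (3.3) gives $c_p\le p^{1/(p-1)}-1$. For $p\ge33$ this is less than $0.116$, so (3.2) fails. Thus (2.2) holds for all $33\le p<\infty$ and *all* $L>L_0$.

**Example 3.3.** Theorem 2.4(iii) does not extend to all Banach spaces. On $X=C[0,1]$, take $F(x)=x+h\circ x$, with $h$ extended to an odd function. By (2.3) and (A1), $F\in\mathcal F(X)$.

Newton's method acts pointwise here. If $|x_0(s)|\ge\rho$ for some $s$, then (2.4) gives $|x_j(s)|=\rho$ for all $j\ge1$. Hence the ball is a basin for every admissible pair. The same argument applies to $\ell_\infty^n$.

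**Remark 3.4.** Example 3.1 of [3] uses the two-point Lipschitz condition on $F'$ in place of (H1), which defines a subclass of $\mathcal F(X)$. The extremal operator in the proof of Theorem 2.1 belongs to this subclass. So (3.1) is optimal there as well, and Theorems 2.2(b) and 2.3 continue to apply. We do not claim Theorem 2.2(a) for that subclass.

Our proof of (2.2) gives no numerical value for $\varepsilon$, and we do not know the best one. For nonconvex $\omega$, condition (R) is necessary for the ball to be a basin in a regular space, but we have proved sufficiency only in the cases covered by Theorem 2.4.
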